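# THE OPTIMAL DEPENDENCE OF GRAPH NEURAL NETWORK GENERALIZATION ON STRUCTURAL COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The capacity of a graph neural network (GNN) depends on its weights and on the edges that carry its messages. A recent transductive bound for two-layer GNNs combines the two in one number $\Lambda_0$, a product of norm bounds times $\sqrt{\eta^{(1)}\eta^{(2)}}$, where $\eta^{(k)}$ counts the edges used by layer $k$. When $m$ nodes are labeled, at most half of the graph, it bounds the generalization gap by $O(\Lambda_0/\sqrt m)$. We show that for $\Lambda_0\ge1$ the gap of the same class is $O(\sqrt{\Lambda_0/m})$. The edge counts therefore enter through $(\eta^{(1)}\eta^{(2)})^{1/4}$, and the number of labels needed is linear in $\Lambda_0$ instead of quadratic. For networks with zero training loss, the rate improves to $(\Lambda_0/m)^{2/3}$. Both bounds allow any width and any 1-Lipschitz activation vanishing at zero, and neither loses a logarithmic factor. They extend to any depth, where only the edges of the last two layers are counted. Lower bounds for arbitrary learning algorithms show that both rates are optimal.

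## 1 INTRODUCTION

Graph neural networks (GNNs) are widely used to predict the labels of a graph from a small labeled subset of its nodes. The capacity of a feedforward network is usually measured by norms of its weights. A GNN also has propagation operators, which can amplify a signal and distribute it over many nodes. The simplest measure of such an operator is the number of edges it uses. This paper asks: *How many labels does a GNN need, given the number of edges through which it passes messages?*

Anonymous (2027) call this number the *message-passing structural complexity*; see also Wang et al. (2026). Their Theorem 1 concerns two-layer networks whose fixed operators have entries in $[-1,1]$, with $\eta^{(1)}$ and $\eta^{(2)}$ of them nonzero. The features have norm at most $B$, the weights have spectral norms at most $R_1$ and $R_2$, and the loss is $L$-Lipschitz. If $m\le n/2$ of the $n$ nodes are labeled, their complexity term has order $\Lambda_0/\sqrt m$, where

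$$\Lambda_0=LR_1R_2B\sqrt{\eta^{(1)}\eta^{(2)}}.$$

They give no lower bound.

We replace $\Lambda_0$ by its square root for the same hypothesis class. For $\Lambda_0\ge1$ and fixed confidence, the guarantees compare as follows, up to universal constants.

| Quantity | Anonymous (2027) | This paper |
|---|---|---|
| Uniform generalization gap | $\Lambda_0/\sqrt m$ | $\sqrt{\Lambda_0/m}$ |
| Labels sufficient for gap $\alpha$ | $\Lambda_0^2/\alpha^2$ | $\Lambda_0/\alpha^2$ |
| Test risk at zero training loss | $\Lambda_0/\sqrt m$ | $(\Lambda_0/m)^{2/3}$ |
| Depth | $2$ | any $K\ge2$ |

The gain comes from a trade-off. A fixed supply of edges can produce large outputs or many independent outputs, but it cannot do both at once. The Rademacher complexity of the predictions can be dominated by a few large outputs, whose effect on a bounded loss is limited. We instead show that the metric entropy of the loss class at scale $r$ is $O(\Lambda_0/r)$, and we integrate this estimate only over the range of the loss.

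We then construct graphs that attain the trade-off. They show that neither rate can be improved, even by an algorithm that predicts outside the GNN class.

## 2 PRELIMINARIES

**Notation.** The graph has node set $V=[n]$ with $n\ge8$, feature matrix $X$ with rows $x_v^\top$, and fixed labels $y_v$. The labeled set $\mathcal S$ is a uniformly random subset of size $m$, where $1\le m<n$, and $\mathcal U=V\setminus\mathcal S$. For $f\in\mathbb R^n$, we write $\hat\epsilon(f)$, $\epsilon(f)$ and $\bar\epsilon(f)$ for the averages of $\ell(f_v,y_v)$ over $\mathcal S$, $\mathcal U$ and $V$. The effective sample size is

$$M=\frac{m(n-m)}{n},\qquad M\le\min\{m,n-m\}\le2M .$$

The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

The loss is $L$-Lipschitz in its first argument and takes values in $[0,1]$. The range condition is implicit in Anonymous (2027), since it is a hypothesis of the concentration result they use (Lemma 1 below). Their theorem also fails without it. Take $f=0$, the absolute loss, and one huge label with all others zero. The gap is then arbitrarily large with probability $1-m/n$.

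**Graph Neural Networks.** A $K$-layer network computes

$$H^{(k)}=\sigma\big(\Omega^{(k)}H^{(k-1)}W^{(k)}\big),\qquad H^{(0)}=X,\qquad f=H^{(K)}\in\mathbb R^n,\tag{1}$$

where $\Omega^{(k)}\in\mathbb R^{n\times n}$ and $\sigma$ acts entrywise. The class $\mathcal F$ consists of the networks that satisfy the following conditions.

**Assumption 1.** *The depth is $K\ge2$ and the hidden widths are arbitrary. The activation is 1-Lipschitz with $\sigma(0)=0$. We have $\|X\|_F\le B\sqrt n$ and $\|W^{(k)}\|_2\le R_k$ for all $k$. The operators $\Omega^{(K-1)}$ and $\Omega^{(K)}$ are fixed. For $k\le K-2$, the operator $\Omega^{(k)}$ may be trained freely subject to $\|\Omega^{(k)}\|_2\le\nu_k$.*

The case $K=2$ contains the setting of Anonymous (2027, Theorem 1). We collect the norm bounds in

$$\kappa=LB\prod_{k=1}^{K}R_k\prod_{k=1}^{K-2}\nu_k .$$

**Generalization Theory for Graph Neural Networks.** Transductive Rademacher complexity (El-Yaniv & Pechyony, 2009) was applied to GNNs by Oono & Suzuki (2020) and Esser et al. (2021). The latter constrain absolute row sums of the weights. Lv (2021) proves upper and lower bounds for one hidden layer under a Frobenius constraint. Converting either constraint to a spectral one introduces the dimensions of the network. Some such dependence is unavoidable even without a graph (Vardi et al., 2022), and the recent width-free bound of Shamir (2026) also requires Frobenius control. Martirosyan et al. (2026) use spectral constraints alone. For nonlinear graph convolutional networks (GCNs) with normalized adjacency $\hat A$, their complexity term has order $\kappa(n/M)\|\hat AX\|_F/(B\sqrt n)$, which does not vanish for smooth features.

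Two other lines of work inform our approach. Boundedness of the loss is known to improve norm dependence in matrix completion (Shamir & Shalev-Shwartz, 2014). Localization is known to give fast transductive rates (Tolstikhin et al., 2014; Yang, 2026). Our contribution is the entropy estimate in terms of structural complexity, together with constructions showing that the resulting rates are optimal.

## 3 STRUCTURAL COMPLEXITY AND SHARP GENERALIZATION BOUNDS

This section states the two upper bounds. Their proofs are in Appendix B.

### 3.1 Integrated Structural Complexity

For a matrix or vector $\Omega$, let $\eta_\tau(\Omega)$ be the number of entries whose absolute value exceeds $\tau$. Anonymous (2027) use such a count at a single threshold. We integrate over all thresholds:

$$\rho(\Omega)=\int_0^\infty\sqrt{\eta_\tau(\Omega)}\,d\tau .$$

This is the Lorentz $\ell_{2,1}$ norm of the entries. Since $|\omega|=\int_0^\infty\mathbf 1(|\omega|>\tau)\,d\tau$, Minkowski's inequality gives $\|\Omega\|_F\le\rho(\Omega)$. If all entries are at most $\bar\omega$ in absolute value, Cauchy–Schwarz gives

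$$\rho(\Omega)^2\le\bar\omega\sum_{v,u}|\omega_{vu}|\le\bar\omega^2\|\Omega\|_0 .\tag{2}$$

Our bounds depend on the network class only through

$$\Lambda=\kappa\,\rho\big(\Omega^{(K-1)}\big)\,\big\|\Omega^{(K)}\big\|_F .\tag{3}$$

If the propagation weights lie in $[-1,1]$ and $\eta^{(k)}=\|\Omega^{(k)}\|_0$, then $\Lambda\le\kappa\sqrt{\eta^{(K-1)}\eta^{(K)}}$.

### 3.2 How Structural Complexity Enters the Bound

We start from the standard transductive inequality. The complexity $\mathfrak R_{m,n}$ is defined in Appendix A.

**Lemma 1** (El-Yaniv & Pechyony, 2009, Theorem 1)**.** *For a loss with values in $[0,1]$ and $0<\delta<1$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies $\epsilon(f)\le\hat\epsilon(f)+\mathfrak R_{m,n}(\ell\circ\mathcal F)+\Delta_\delta$, where*

$$\Delta_\delta=c_1\frac{\sqrt{\min\{m,n-m\}}}{M}+c_2\sqrt{\frac{\log(1/\delta)}{M}},\qquad c_1<5.05,\quad c_2<0.8 .$$

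**Theorem 1.** *Under Assumption 1, for $0<\delta<1$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\epsilon(f)\le\hat\epsilon(f)+\frac{\min\{\sqrt2\,\Lambda,\;C\sqrt\Lambda\}}{\sqrt M}+\Delta_\delta .\tag{4}$$

*Moreover, $\mathbb E\sup_{f\in\mathcal F}[\epsilon(f)-\hat\epsilon(f)]\le C\min\{\Lambda,\sqrt\Lambda\}/\sqrt M$.*

The first entry of the minimum implies Theorem 1 of Anonymous (2027), with the same constants. In their setting, the second entry replaces

$$LR_1R_2B\sqrt{\frac{2n}{m(n-m)}}\,\big(\eta^{(1)}\eta^{(2)}\big)^{1/2}\qquad\text{by}\qquad C\sqrt{\frac{LR_1R_2B\,n}{m(n-m)}}\,\big(\eta^{(1)}\eta^{(2)}\big)^{1/4}.$$

Networks with small training loss obey a faster rate.

**Theorem 2.** *Under Assumption 1, for $m\le n/2$ and $0<\delta<1$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\epsilon(f)\le3\hat\epsilon(f)+C\Big(\frac{\Lambda}{m}\Big)^{2/3}+C\,\frac{\log(1/\delta)}{m}.\tag{5}$$

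### 3.3 Structural Overfitting: What Changes

The earlier guarantee vanishes only if $\Lambda_0=o(\sqrt M)$. Theorem 1 rules out overfitting whenever $\Lambda_0=o(M)$. For example, at $\Lambda_0=M^{3/4}$ the earlier bound grows as $M^{1/4}$, while Eq. (4) decays as $M^{-1/4}$.

The theorem also shows which edges matter. Edges in the last two layers are charged according to their weights. Earlier layers enter only through spectral norms, however dense their operators are.

### 3.4 Architectural Instantiations

**Fixed Aggregation.** A GCN uses $\hat A=(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$ in every layer, where $A$ and $D$ are the adjacency and degree matrices. Let $d_{\min}$ be the minimum degree. We have $\|\hat A\|_2=1$, so the entries of $\hat A$ sum to at most $n$. Each entry is at most $1/(d_{\min}+1)$. Hence Eq. (2) gives $\Lambda\le\kappa n/(d_{\min}+1)$.

**Corollary 1.** *For GCNs of any depth $K\ge2$ satisfying Assumption 1, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

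$$\epsilon(f)\le\hat\epsilon(f)+C\sqrt{\frac{\kappa\,n}{(d_{\min}+1)M}}+\Delta_\delta,\qquad\kappa=LB\prod_{k=1}^KR_k .$$

Suppose that a fixed fraction of the nodes is labeled and $\kappa\ge1$. The GCN bound stated by Anonymous (2027) then diverges with $n$. Stopping their two-layer proof at its Frobenius-norm estimate gives a small gap once $d_{\min}\gg\kappa^2$. Corollary 1 needs only $d_{\min}\gg\kappa$.

**Learned Aggregation.** The first $K-2$ layers may use attention or learned edge masks. Multiplying $\hat A$ entrywise by a mask with values in $[0,1]$ keeps its spectral norm at most one. Such masks therefore leave Corollary 1 unchanged.

## 4 LIMITS OF STRUCTURAL COMPLEXITY BOUNDS

We now show that the rates of Section 3 cannot be improved. The proofs are in Appendix C.

Fix the depth, positive norm bounds, and edge budgets $\eta_1,\eta_2\in[n,n^2]$. Write $\eta_{\min}$ and $\eta_{\max}$ for the smaller and larger budget, and set $\Lambda_0=\kappa\sqrt{\eta_1\eta_2}$. An *admissible instance* consists of:

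- features with $\|x_v\|_2\le B$;
- an activation and a loss as in Section 2;
- operators $\Omega^{(K-1)}$ and $\Omega^{(K)}$ with entries in $[-1,1]$ and at most $\eta_1$ and $\eta_2$ nonzero entries.

A *learner* sees the instance, the set $\mathcal S$ and its labels. It may be randomized and may output any $\hat f\in\mathbb R^n$.

### 4.1 The Worst-Case Generalization Gap

Let $\mathrm{Gap}$ be the supremum of $\mathbb E\sup_{f\in\mathcal F}[\epsilon(f)-\hat\epsilon(f)]$ over admissible instances and labelings.

**Theorem 3.** *Let $\Phi=\min\{1,\ \kappa\eta_{\min}/\sqrt M,\ \sqrt{\Lambda_0/M}\}$. Then $\mathrm{Gap}\ge c\,\Phi$. If $m\le n/2$, there is also an admissible ReLU instance on which every learner has, for some labeling,*

$$\mathbb E\,\epsilon(\hat f)-\inf_{f\in\mathcal F}\bar\epsilon(f)\ge c\,\Phi .$$

Since $\kappa\eta_{\min}=\Lambda_0\sqrt{\eta_{\min}/\eta_{\max}}$, Theorems 1 and 3 combine as follows.

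**Corollary 2.** *If $\eta_1=\eta_2$, or if $\Lambda_0\ge\eta_{\max}/\eta_{\min}$, then up to universal constants*

$$\mathrm{Gap}\asymp\min\Big\{1,\ \frac{\Lambda_0}{\sqrt M},\ \sqrt{\frac{\Lambda_0}{M}}\Big\}.$$

### 4.2 The Worst-Case Risk at Zero Training Loss

**Theorem 4.** *Let $\eta_1=\eta_2\in[n,n^{3/2}]$, $m\le n/64$ and $m^{1/4}\le\Lambda_0\le m$. There is an admissible ReLU instance on which every learner has*

$$\mathbb E\,\epsilon(\hat f)\ge c\,(\Lambda_0/m)^{2/3}$$

*for some labeling that a member of $\mathcal F$ fits with zero loss on all of $V$.*

Thus the exponent $2/3$ in Theorem 2 is optimal.

## 5 DISCUSSION

**When Are Edge Counts Informative?** If $\kappa\ge1$, then $\Lambda_0\ge n>M$, and Theorem 3 shows that the worst-case gap is constant. Edge counts are therefore informative only together with a small scale. Normalization supplies one: by Eq. (2), propagation weights of size at most $\bar\omega$ replace $\kappa$ by $\kappa\bar\omega^2$. On sparse graphs with few labels, our bounds can still exceed one.

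**Can the Last Operator Be Learned?** An edge budget alone does not permit this. Take $\eta_1=\eta_2$ and use Lemma 6 of Appendix C with $p=a=1$, the loss in Eq. (11), and all labels equal to $-1$. Choose the network with $Lf_v=\gamma$ on $O_1$, and then delete the rows of $\Omega^{(K)}$ indexed by $\mathcal S$. The training loss is zero. The expected test loss is at least $\gamma/2\ge c\min\{1,\Lambda_0\}$ for every $m$.

**What Remains Open?** Corollary 2 does not cover very unequal budgets with $\Lambda_0<\eta_{\max}/\eta_{\min}$. This case requires $\kappa<n^{-1/2}$. Also, our lower bounds are worst-case statements that use signed propagation weights, so particular graphs may admit smaller bounds.

## 6 CONCLUSION

For spectrally bounded GNNs, the worst-case label complexity is linear in $\kappa\sqrt{\eta^{(K-1)}\eta^{(K)}}$ once this quantity exceeds the ratio of the two edge counts. The previous guarantee was quadratic in it and covered two layers. The new rate and its faster counterpart at zero training loss hold at every depth and width, and both are attained up to universal constants.

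## A THEORETICAL PRELIMINARIES

**Definition 1** (Transductive Rademacher complexity)**.** *Let $\zeta_1,\dots,\zeta_n$ be independent, equal to $+1$ and to $-1$ with probability $M/n$ each, and zero otherwise. Then*

$$\mathfrak R_{m,n}(\ell\circ\mathcal F)=\frac1M\,\mathbb E\sup_{f\in\mathcal F}\sum_{v\in V}\zeta_v\,\ell(f_v,y_v).$$

For a bounded set $A\subset\mathbb R^q$, define

$$\mathrm{Rad}(A)=\mathbb E\sup_{a\in A}\langle\varepsilon,a\rangle,\qquad w(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle,$$

where $\varepsilon$ is a uniform sign vector and $g$ is standard Gaussian. Let $\mathcal N(A,r)$ be the least number of closed Euclidean balls of radius $r$, with arbitrary centers, that cover $A$. Put $Q_0=1$ and $Q_l=2^{2^l}$ for $l\ge1$. Let $e_l(A)$ be the least $r$ with $\mathcal N(A,r)\le Q_l$. We write $B_2^n$ for the Euclidean unit ball, and note that $w(PB_2^n)=\mathbb E\|P^\top g\|_2\le\|P\|_F$ for every matrix $P$.

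Besides symmetrization and Pinsker's inequality, we use the following results.

**(F1) Contraction and comparison** (Ledoux & Talagrand, 1991). Applying a 1-Lipschitz function to each coordinate does not increase $\mathrm{Rad}(A)$. The functions may differ between coordinates. Also, $\mathrm{Rad}(A)\le\sqrt{\pi/2}\,w(A)$.

**(F2) The Sudakov and Dudley inequalities** (Ledoux & Talagrand, 1991). For all $r>0$,

$$\log\mathcal N(A,r)\le C\,\frac{w(A)^2}{r^2},\qquad w(A)\le C\int_0^{\operatorname{diam}A}\sqrt{\log\mathcal N(A,t)}\,dt .$$

**(F3) Majorizing measures** (Talagrand, 2014). Up to universal constants,

$$w(A)\asymp\inf\ \sup_{a\in A}\sum_{l\ge0}2^{l/2}\operatorname{dist}(a,F_l),$$

where the infimum is over sets $F_l\subset\mathbb R^q$ with $|F_l|\le Q_l$. Requiring $F_l\subset A$ changes the right side by at most a factor of two.

**(F4) Gaussian concentration** (Boucheron et al., 2013, Theorem 5.5). If $Y$ is a $b$-Lipschitz function of $g$, then $\mathbb Ee^{\lambda Y}\le\exp(\lambda\mathbb EY+\lambda^2b^2/2)$.

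**(F5) Sampling with replacement** (Hoeffding, 1963; Gross & Nesme, 2010). Consider a convex function of the sum of $q$ vectors sampled from a finite population. Its expectation without replacement is at most its expectation with replacement.

## B PROOFS OF THE UPPER BOUNDS

### B.1 Gaussian Width of the Last Hidden Layer

Let $\mathrm{Lip}$ be the set of 1-Lipschitz functions $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$. For $T\subset\mathbb R^n$, put $\mathrm{Lip}(T)=\{\phi(z):\phi\in\mathrm{Lip},\,z\in T\}$, where $\phi$ acts entrywise. The next lemma is a chain rule in the spirit of Maurer (2014). Its second term is what lets us treat general activations without logarithmic factors.

**Lemma 2.** *Every bounded $T\subset\mathbb R^n$ satisfies $w(\mathrm{Lip}(T))\le C\big(w(T)+\sup_{z\in T}\rho(z)\big)$.*

*Proof.* We first show that every vector $z$ satisfies

$$\sum_{l\ge0}2^{l/2}e_l(\mathrm{Lip}(z))\le C\rho(z).\tag{6}$$

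For $s\in\mathbb Z$, define the shell $I_s=\{v:2^{s-1}<|z_v|\le2^s\}$. Coordinates outside all shells are mapped to zero by every $\phi$. List the nonzero numbers $2^s\sqrt{|I_s|}$ as $a_1\ge a_2\ge\cdots$, and pad the list with zeros. Since $\eta_\tau(z)\ge|I_s|$ for $\tau\in(2^{s-2},2^{s-1}]$, we have $\sum_ia_i\le4\rho(z)$.

For an integer $q\ge1$, the class $\mathrm{Lip}$ on $[-2^s,2^s]$ has a uniform cover of radius $h=2^s/q$ with $4^q$ elements (Kolmogorov & Tikhomirov, 1959). To see this, use the functions that vanish at zero and have slope $\pm1$ on each of $2q$ cells of length $h$. Moving outward from zero, choose each slope so that the error at the next grid point is at most $h$ in absolute value. The signed error is monotone within each cell, so the bound holds everywhere. For $q=0$, use the zero function. On the shell of rank $i$, this gives Euclidean error at most $a_i/\max\{1,q\}$.

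Fix $l\ge0$ and use $q_i=\lfloor(2^l/i)^{3/4}\rfloor$ on the shell of rank $i$. Then $\sum_iq_i\le2^{l+2}$, so the product cover has at most $Q_{l+3}$ elements. Its error on that shell is at most $2a_i\min\{1,(i/2^l)^{3/4}\}$. Grouping the ranks into blocks $2^j\le i<2^{j+1}$ gives

$$e_{l+3}(\mathrm{Lip}(z))\le4\sum_{j\ge0}2^{j/2}a_{2^j}\min\{1,2^{3(j-l)/4}\}.$$

Now $\sum_l2^{l/2}\min\{1,2^{3(j-l)/4}\}\le C2^{j/2}$ and $\sum_j2^ja_{2^j}\le2\sum_ia_i$. Also, $e_0$, $e_1$ and $e_2$ are at most $\|z\|_2\le\rho(z)$. This proves Eq. (6).

By (F3), choose sets $F_l$ with $|F_l|\le Q_l$ and

$$\sup_{z\in T}\sum_l2^{l/2}\operatorname{dist}(z,F_l)\le Cw(T).$$

For each $z'\in F_l$, take at most $Q_l$ centers that cover $\mathrm{Lip}(z')$ at radius $e_l(\mathrm{Lip}(z'))$. Let $F'_{l+1}$ be the union of these sets of centers, and put $F'_0=\{0\}$. Then $|F'_{l+1}|\le Q_l^2\le Q_{l+1}$.

Every $\phi\in\mathrm{Lip}$ satisfies $\|\phi(z)-\phi(z')\|_2\le\|z-z'\|_2$. In particular, $e_l(\mathrm{Lip}(z'))\le e_l(\mathrm{Lip}(z))+\|z-z'\|_2$. Taking $z'\in F_l$ nearest to $z$, we obtain

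$$\operatorname{dist}(\phi(z),F'_{l+1})\le2\operatorname{dist}(z,F_l)+e_l(\mathrm{Lip}(z)).$$

We also have $\operatorname{dist}(\phi(z),F'_0)\le\rho(z)$. Sum these estimates with the weights in (F3), and apply Eq. (6) and (F3). □

**Lemma 3.** *Let $\Omega=\Omega^{(K-1)}$, and let $\mathcal G\subset\mathbb R^n$ be the set of vectors $LH^{(K-1)}W^{(K)}$ arising from networks in $\mathcal F$. Then*

$$\sup_{z\in\mathcal G}\|z\|_2\le\kappa\sqrt n\,\rho(\Omega),\qquad w(\mathcal G)\le C\kappa\sqrt n\,\rho(\Omega).$$

*Proof.* We normalize each neuron, as in Neyshabur et al. (2015) and Vardi et al. (2022). Here the rows of $\Omega$ play the role of the data, and $U=H^{(K-2)}W^{(K-1)}$ plays the role of the weights.

Since $|\sigma(x)|\le|x|$, induction on Eq. (1) gives $LR_K\|U\|_F\le\kappa\sqrt n$. For each nonzero column $u_j$ of $U$, put $t_j=\|u_j\|_2$ and $\phi_j(x)=\sigma(t_jx)/t_j$. Then $\phi_j\in\mathrm{Lip}$, and

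$$LH^{(K-1)}W^{(K)}=\sum_jLW^{(K)}_jt_j\;\phi_j(\Omega u_j/t_j),\qquad\sum_jL|W^{(K)}_j|t_j\le\kappa\sqrt n .$$

Let $T=\Omega B_2^n$. The set $\mathrm{Lip}(T)$ is symmetric and contains zero, so $\mathcal G\subset\kappa\sqrt n\operatorname{conv}\mathrm{Lip}(T)$. The first claim follows from $\|\Omega\|_2\le\rho(\Omega)$.

For the second claim, note that $w(T)\le\|\Omega\|_F\le\rho(\Omega)$. The functional $\rho$ is a norm, because $\rho(z)$ is the maximum of $\sum_i(\sqrt i-\sqrt{i-1})|z_{\pi(i)}|$ over permutations $\pi$. Hence, for $\|u\|_2\le1$,

$$\rho(\Omega u)\le\int_0^\infty\sum_j|u_j|\sqrt{\eta_\tau(\Omega_{\cdot j})}\,d\tau\le\int_0^\infty\sqrt{\eta_\tau(\Omega)}\,d\tau=\rho(\Omega).$$

Taking convex hulls does not change $w$, so Lemma 2 completes the proof. □

### B.2 Metric Entropy of the Loss Class

Give node $v$ the weight $\chi_v=n\|\Omega^{(K)}_{v\cdot}\|_2^2/\|\Omega^{(K)}\|_F^2$, with $\chi_v=1$ if $\Omega^{(K)}=0$. These weights have average one. For a list of nodes $I=(v_1,\dots,v_q)$, possibly with repetitions, put

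$$\chi(I)=\sum_{i=1}^q\chi_{v_i},\qquad\mathcal A_I=\big\{(\ell(f_{v_i},y_{v_i}))_{i\le q}:f\in\mathcal F\big\}.$$

**Lemma 4.** *For every list $I$ of length $q$ and every $r>0$,*

$$\log\mathcal N(\mathcal A_I,r)\le\frac{C\Lambda\sqrt{\chi(I)}}{r},\tag{7}$$

$$\mathrm{Rad}(\mathcal A_I)\le\min\Big\{\Lambda\sqrt{\chi(I)},\ C\sqrt\Lambda\,\big(q\,\chi(I)\big)^{1/4}\Big\}.\tag{8}$$

*Proof.* Let $P$ consist of the rows of $\Omega^{(K)}$ listed in $I$, and put $b=\kappa\sqrt n\,\rho(\Omega^{(K-1)})$. Then $b\|P\|_F=\Lambda\sqrt{\chi(I)}$. If this number is zero, $\mathcal A_I$ is a single point and both claims hold.

The set $\mathcal A_I$ is the image of $P\mathcal G$ under the coordinate maps $x\mapsto\ell(\sigma(x/L),y_{v_i})$, which are 1-Lipschitz. By (F1) and Lemma 3,

$$\mathrm{Rad}(\mathcal A_I)\le b\,\mathbb E\|P^\top\varepsilon\|_2\le b\|P\|_F .$$

This is the first bound in Eq. (8), and it is essentially the argument of Anonymous (2027).

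For Eq. (7) we compose two covers, as in the theory of entropy numbers (Carl & Stephani, 1990). Cover $\mathcal G$ by balls of radius $t$. Then cover the image under $P$ of each such ball by balls of radius $r$. Sudakov's inequality and Lemma 3 give

$$\log\mathcal N(P\mathcal G,r)\le\log\mathcal N(\mathcal G,t)+\log\mathcal N(tPB_2^n,r)\le C\Big(\frac{b^2}{t^2}+\frac{t^2\|P\|_F^2}{r^2}\Big).$$

Choosing $t^2=br/\|P\|_F$ proves Eq. (7).

Finally, $\mathcal A_I\subset[0,1]^q$ has diameter at most $\sqrt q$. By (F1) and Dudley's inequality,

$$\mathrm{Rad}(\mathcal A_I)\le C\int_0^{\sqrt q}\Big(\frac{\Lambda\sqrt{\chi(I)}}{r}\Big)^{1/2}dr\le C\sqrt\Lambda\,\big(q\,\chi(I)\big)^{1/4}.\qquad\square$$

### B.3 Proof of Theorem 1

Condition on the support $I$ of $\zeta$ in Definition 1. This gives $\mathfrak R_{m,n}(\ell\circ\mathcal F)=\mathbb E\,\mathrm{Rad}(\mathcal A_I)/M$, where $\mathbb E|I|=\mathbb E\chi(I)=2M$. By the Jensen and Cauchy–Schwarz inequalities, both $\mathbb E\sqrt{\chi(I)}$ and $\mathbb E(|I|\chi(I))^{1/4}$ are at most $\sqrt{2M}$. Eq. (8) and Lemma 1 now give Eq. (4).

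For the expectation bound, write

$$\epsilon(f)-\hat\epsilon(f)=\frac1M\sum_{v\in\mathcal S}\big(\bar\epsilon(f)-\ell(f_v,y_v)\big)=\frac1M\sum_{v\in\mathcal U}\big(\ell(f_v,y_v)-\bar\epsilon(f)\big).$$

Use the shorter sum, which has $q\le2M$ terms. By (F5) and symmetrization, the expected supremum is at most $2\,\mathbb E\,\mathrm{Rad}(\mathcal A_I)/M$, where $I$ is a list of $q$ independent uniform nodes. Since $\mathbb E\chi(I)=q$, Eq. (8) and Jensen's inequality give the claim. □

### B.4 Proof of Theorem 2

We use an offset process, following Liang et al. (2015), after removing the nodes of large weight. Put $\theta=(\Lambda/m)^{2/3}$ and $V_0=\{v:\theta\chi_v\le1\}$. At most $\theta n$ nodes lie outside $V_0$. Let $\tilde\ell_v(f)$ and $\tilde\chi_v$ equal $\ell(f_v,y_v)$ and $\chi_v$ on $V_0$, and zero elsewhere. Define

$$\mu(f)=\frac1n\sum_{v\in V}\tilde\ell_v(f),\qquad Z=\sup_{f\in\mathcal F}\sum_{v\in\mathcal S}\big(\mu(f)-2\tilde\ell_v(f)\big),\qquad\lambda=\frac1{16}.$$

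*Symmetrization.* To bound $\mathbb Ee^{\lambda Z}$, (F5) lets us replace $\mathcal S$ by a list $I$ of $m$ independent uniform nodes. Let $\tilde{\mathcal A}_I\subset[0,1]^m$ be the corresponding set of truncated loss vectors. By Jensen's inequality, we may also replace each $\mu(f)$ by the truncated loss at an independent uniform node.

Each summand then has the form

$$a'-2a=\tfrac32(a'-a)-\tfrac12(a'+a).$$

Swapping the two nodes at random turns it into $\frac12(3\varepsilon-1)a'+\frac12(-3\varepsilon-1)a$. Convexity of the exponential gives

$$\mathbb Ee^{\lambda Z}\le\mathbb E\exp\Big(\lambda\sup_{a\in\tilde{\mathcal A}_I}\sum_i(3\varepsilon_i-1)a_i\Big)\le\mathbb E\exp\Big(\lambda\sup_{a\in\tilde{\mathcal A}_I}\big(b\langle g,a\rangle-\|a\|_2^2\big)\Big),\tag{9}$$

where $b=3\sqrt{\pi/2}<4$. The last step uses $a_i\ge a_i^2$ and Jensen's inequality conditional on the signs of $g$.

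*The offset process.* Fix $I$. Applying Eq. (7) to the sublist in $V_0$ gives $\log\mathcal N(\tilde{\mathcal A}_I,t)\le r^3/t$ for all $t>0$, where $r^3=C\Lambda\sqrt{\tilde\chi(I)}$. Thus $\tilde{\mathcal A}_I$ splits into at most $e^{r^2}$ cells of diameter at most $2r$. This also holds when $r=0$, since the set is then a single point.

Consider a cell $A$ and put $u=\inf_{a\in A}\|a\|_2$. Dudley's inequality gives $w(A)\le Cr^2$. The map $g\mapsto\sup_{a\in A}\langle g,a\rangle$ is $(u+2r)$-Lipschitz. By (F4),

$$\mathbb E_g\exp\Big(\lambda\sup_{a\in A}\big(b\langle g,a\rangle-\|a\|_2^2\big)\Big)\le\exp\big(Cr^2+8\lambda^2(u+2r)^2-\lambda u^2\big)\le e^{Cr^2}.$$

Here we used $(u+2r)^2\le2u^2+8r^2$ and $16\lambda^2=\lambda$. Summing over cells, the conditional expectation of the last expression in Eq. (9) is at most $e^{Cr^2}$.

*Averaging over the nodes.* We have

$$r^2=C\theta\,m^{2/3}\tilde\chi(I)^{1/3}\le C\theta\big(m+\tilde\chi(I)\big).$$

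The variables $\theta\tilde\chi_{v_i}$ are independent, lie in $[0,1]$, and have mean at most $\theta$. Since $e^{Cx}\le1+(e^C-1)x$ on $[0,1]$, it follows that $\mathbb Ee^{\lambda Z}\le e^{C\theta m}$.

By Markov's inequality, $Z\le C\theta m+16\log(1/\delta)$ with probability at least $1-\delta$. On this event, every $f\in\mathcal F$ satisfies

$$\bar\epsilon(f)\le\mu(f)+\theta\le2\hat\epsilon(f)+C\theta+\frac{16\log(1/\delta)}m .$$

Eq. (5) follows from $\epsilon=\hat\epsilon+\frac n{n-m}(\bar\epsilon-\hat\epsilon)$ and $\frac n{n-m}\le2$. □

## C PROOFS OF THE LOWER BOUNDS

We use ReLU and nonnegative features throughout. Setting $\Omega^{(k)}=\nu_kI$ and $W^{(k)}=R_kI$ for $k\le K-2$ only rescales such features, so it suffices to treat $K=2$. Powers of two include $1$.

### C.1 Operators with Many Independent Outputs

The first lemma is a standard fact of the type introduced by Kashin (1977). We include a proof.

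**Lemma 5.** *Let $b$ be a power of two and $b'=\max\{1,b/16\}$. There is a matrix $J\in\{\pm1\}^{b'\times b}$ with $J[-1,1]^b\supset\sqrt{b'}\,[-1,1]^{b'}$.*

*Proof.* For $b\le16$, take a row of ones. Otherwise draw the columns $J_j$ independently and uniformly. For a unit vector $x$, the variable $\langle J_j,x\rangle$ has second moment one and fourth moment at most three. Hölder's inequality gives $\mathbb E|\langle J_j,x\rangle|\ge1/\sqrt3$. By symmetrization and (F1),

$$\mathbb E\sup_{\|x\|_2=1}\big(\mathbb E\|J^\top x\|_1-\|J^\top x\|_1\big)\le2\,\mathbb E\Big\|\sum_j\varepsilon_jJ_j\Big\|_2\le2\sqrt{bb'}=\frac b2 .$$

Hence some $J$ satisfies $\|J^\top x\|_1\ge(1/\sqrt3-1/2)b\ge b'$ for all unit $x$. The left side is the support function of $J[-1,1]^b$. This set therefore contains the ball of radius $b'$, which contains the required cube. □

Let $N$ be the largest power of two not exceeding $n$. For $l=1,2$, let $d_l$ be the largest power of two not exceeding $\eta_l/n$, and put $d=\min\{d_1,d_2\}$. Then $d_l\le N$ and $\eta_l/4\le Nd_l\le\eta_l$.

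**Lemma 6.** *Let $p$ and $a$ be powers of two with $pa\le N$, and put*

$$\Gamma=\frac{\kappa N}{12p}\sqrt{\min\{pd,d_1\}\,\min\{pd,N,ad_2\}} .\tag{10}$$

*There are admissible features and operators, an integer $p'\in[p/16,p]$, and disjoint node sets $O_1,\dots,O_{p'}$ of size $N/(ap')$ with the following property. For every $z\in[0,\Gamma]^{p'}$, some $f\in\mathcal F$ has $Lf_v=z_i$ for all $v\in O_i$ and all $i$, and $f_v=0$ at all other nodes.*

*Proof.* Define the powers of two

$$t=\min\{d,N/p\},\qquad b_1=\min\{p,d_1/t\},\qquad b_2=\min\{p,ad_2/t\}.$$

They satisfy $tb_1=\min\{pd,d_1\}$ and $tb_2=\min\{pd,N,ad_2\}$.

*Features and operators.* Split $[N]$ into equal sets $V_1,\dots,V_p$, and choose $T_j\subset V_j$ of size $t$. Give each node of $V_j$ the $j$-th standard basis vector of $\mathbb R^p$, multiplied by $B$, as its feature. All other features are zero.

Let $P_1\in\mathbb R^{p\times p}$ be block diagonal with Hadamard blocks of order $b_1$. Let $P_2\in\mathbb R^{p'\times p}$ be block diagonal with $p/b_2$ copies of the matrix of Lemma 5 for $b=b_2$. Then $p/16\le p'\le p$, and $p'$ is a power of two. Split $[N/a]$ into equal sets $O_1,\dots,O_{p'}$. Set

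$$\Omega^{(1)}_{vu}=(P_1)_{ij}\quad(v\in T_i,\ u\in V_j),\qquad\Omega^{(2)}_{vu}=(P_2)_{ij}\quad(v\in O_i,\ u\in T_j),$$

with all other entries zero. The graph is the union of the two supports. The operators have $Ntb_1\le\eta_1$ and $(N/a)tb_2\le\eta_2$ nonzero entries.

*Weights.* For $v\in T_i$, row $v$ of $\Omega^{(1)}X$ is $B(N/p)\sqrt{b_1}\,u_i^\top$, where $u_1,\dots,u_p$ are the orthonormal rows of $P_1/\sqrt{b_1}$. We now use the observation of Vardi et al. (2022) that ReLU can give orthogonal vectors a common direction.

Let $h_1,\dots,h_p$ be the rows of a Hadamard matrix of order $p$. Given $\xi\in[-1,1]^p$, define orthonormal vectors in $\mathbb R^{4p}$ by

$$r_i=\frac{(h_i,-h_i,0,0)}{\sqrt{2p}}\ \text{ if }\xi_i\ge0,\qquad r_i=\frac{(0,0,h_i,-h_i)}{\sqrt{2p}}\ \text{ if }\xi_i<0 .$$

The weights

$$W^{(1)}=R_1\sum_i|\xi_i|\,u_ir_i^\top,\qquad W^{(2)}=R_2\,\frac{(\mathbf 1_{2p},-\mathbf 1_{2p})}{\sqrt{4p}}$$

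satisfy the norm constraints. Each $r_i$ has exactly $p$ positive entries, so $\langle\sigma(|\xi_i|r_i),W^{(2)}\rangle=R_2\xi_i/\sqrt8$. Consequently, for $v\in O_i$,

$$Lf_v=\frac{\kappa N}{p}\,t\sqrt{\frac{b_1}{8}}\;\sigma\big((P_2\xi)_i\big).$$

By Lemma 5, $P_2\xi$ takes every value in $(\sqrt{b_2}/4)[-1,1]^{p'}$. Since $4\sqrt8\le12$, the claim follows. □

In both proofs below we put $\gamma=\min\{1,\Gamma\}$, take labels in $\{\pm1\}$, and use

$$\ell(x,y)=\frac\gamma2\big(1-y\,\psi(x)\big),\qquad\psi(x)=\frac2\gamma\min\{\max\{Lx,0\},\gamma\}-1 .\tag{11}$$

This loss is $L$-Lipschitz with values in $[0,1]$, and $|\psi|\le1$. For each $s\in\{\pm1\}^{p'}$, Lemma 6 gives $f^s\in\mathcal F$ with $\psi(f^s_v)=s_i$ on $O_i$ and $\psi(f^s_v)=-1$ elsewhere. Nodes outside the sets $O_i$ receive the label $-1$, so $f^s$ has zero loss on them.

Write $m_i=|\mathcal S\cap O_i|$. For every learner,

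$$\mathbb E\,\epsilon(\hat f)=\frac1n\sum_{v\in V}\mathbb E\big[\ell(\hat f_v,y_v)\mid v\in\mathcal U\big].\tag{12}$$

For every $v\in O_i$,

$$\mathbb E[m_i\mid v\in\mathcal U]=\frac{m(|O_i|-1)}{n-1}\le\frac{m|O_i|}{n}.\tag{13}$$

### C.2 Proof of Theorem 3

Assume first that $m\le n/2$. Take $a=1$, and let $p$ be the largest power of two not exceeding $\min\{m,\max\{1,\Lambda_0\}\}$. The product under the root in Eq. (10) equals $\min\{pd^2,d_1d_2\}$. Therefore

$$\gamma\sqrt{\frac pm}\ge\frac{1}{48\sqrt m}\min\Big\{\sqrt p,\ \kappa\eta_{\min},\ \frac{\Lambda_0}{\sqrt p}\Big\}\ge c\,\Phi .\tag{14}$$

To check the last step, recall that $m\le2M$. If $\Lambda_0<1$, then $p=1$ and the minimum is $\kappa\eta_{\min}$. Otherwise $\min\{m,\Lambda_0\}/2\le p\le\Lambda_0$.

We apply Assouad's method (see Tsybakov, 2009). Draw $s$ uniformly. Given $s$, draw the labels in $O_i$ independently with mean $\beta s_i$, where $\beta=\frac14\sqrt{p'/m}\le\frac14$. The two possible laws of one label have Kullback–Leibler divergence $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$. By Pinsker's inequality, given $\mathcal S$, the laws of the observed labels under $s_i=1$ and $s_i=-1$ are within total variation distance $\beta\sqrt{2m_i}$.

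The label of an unlabeled node $v\in O_i$ is independent of the observations given $s$. Jensen's inequality and Eq. (13) thus give

$$\mathbb E\big[y_v\psi(\hat f_v)\mid v\in\mathcal U\big]=\beta\,\mathbb E\big[s_i\psi(\hat f_v)\mid v\in\mathcal U\big]\le\beta^2\sqrt{2m/p'}\le\beta/2 .$$

In contrast, $\mathbb E[y_v\psi(f^s_v)]=\beta$. The sets $O_i$ contain $N\ge n/2$ nodes in total, so Eqs. (12) and (14) give

$$\mathbb E\big[\epsilon(\hat f)-\bar\epsilon(f^s)\big]\ge\frac{\gamma\beta}8\ge\frac{\gamma}{128}\sqrt{\frac pm}\ge c\,\Phi .\tag{15}$$

Since $\bar\epsilon(f^s)\ge\inf_{f\in\mathcal F}\bar\epsilon(f)$, some fixed labeling gives the claimed excess risk.

For the gap, let $\hat f$ minimize $\hat\epsilon$ over the finite family $\{f^{s'}:s'\in\{\pm1\}^{p'}\}$. Then $\mathbb E\hat\epsilon(\hat f)\le\mathbb E\hat\epsilon(f^s)=\mathbb E\bar\epsilon(f^s)$. Eq. (15) gives $\mathbb E[\epsilon(\hat f)-\hat\epsilon(\hat f)]\ge c\,\Phi$, and fixing a labeling yields $\mathrm{Gap}\ge c\,\Phi$.

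If $m>n/2$, exchange $\mathcal S$ with $\mathcal U$ and replace $\ell$ by $1-\ell$. This preserves both the gap and $M$. □

### C.3 Proof of Theorem 4

Let $a$ be the largest power of two not exceeding $(m/\Lambda_0)^{2/3}$, so that $1\le a\le\sqrt m$. Let $m'$ be the smallest power of two that is at least $m$, and put $p=32m'/a$. Then $p\ge a$.

Both $pa=32m'<64m\le n$ and $ad\le\sqrt m\sqrt n\le n$ are powers of two, so both are at most $N$. Lemma 6 applies, and Eq. (10) becomes

$$\Gamma=\frac{\kappa Nd\sqrt a}{12p}\ge\frac{\Lambda_0\,a^{3/2}}{48\cdot64\,m}\ge c .$$

Hence $\gamma\ge c$.

Draw $s$ uniformly and give all nodes of $O_i$ the label $s_i$. The network $f^s$ has zero loss on $V$. We have $|O_i|\le16N/(ap)\le n/(2m)$. By Eq. (13), given that a node $v\in O_i$ is unlabeled, the whole of $O_i$ is unlabeled with probability at least $1/2$. On that event $s_i$ is independent of the observations, so the expected loss at $v$ is $\gamma/2$.

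The sets $O_i$ contain $N/a$ nodes in total, and Eq. (12) gives

$$\mathbb E\,\epsilon(\hat f)\ge\frac{N}{an}\cdot\frac\gamma4\ge\frac{\gamma}{8a}\ge c\Big(\frac{\Lambda_0}{m}\Big)^{2/3}.$$

Some fixed $s$ attains this bound. □
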